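# MINIMAX AND NEAR INSTANCE-OPTIMAL SEQUENTIAL DESIGNS FOR CONVEX LIMIT STATE SURFACES IN MONOTONIC SETTINGS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bousquet, Klein and Moutoussamy estimate the convex failure set of an increasing computer model on $[0,1]^d$ by aggregating Support Vector Machines. From $n$ independent uniform runs they obtain the Hausdorff rate $(\log n/n)^{1/d}$. For $d\ge2$ and failure probability $p>0$, we give a deterministic sequential design on which the same classifier has a certified relative error of at most $Cn^{-2/(d-1)}$, once $n\ge C^d\log\log(16/p)$. The constant $C$ is absolute, and the rate is minimax optimal. We also compare with the least number $N^*(\varepsilon)$ of runs needed to certify accuracy $\varepsilon$ by someone who already knows the model. In every fixed dimension, after an initialization of $O(\log\log(16/p))$ runs, accuracy $\varepsilon$ is certified with $O(L\,N^*(c\varepsilon/L))$ runs, where $L=\log(1/\varepsilon)$. For deterministic designs the leading factor $L$ is necessary. Only runs of the model are counted, not the computations between them.

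*Keywords:* limit state surface; sequential design; convexity; membership queries; Macbeath regions; support vector machines

*2020 Mathematics Subject Classification:* Primary 62L05; Secondary 52A27, 68Q32

## 1. Introduction

In structural reliability, an expensive computer model $g$ divides the input space $[0,1]^d$ into a failure set $\mathbb U^-=\{g\le0\}$ and a safe set. One wants to locate the limit state surface $\Gamma$ between them, and to bound the volume $p$ of $\mathbb U^-$, with few runs. For increasing $g$ and convex $\mathbb U^-$, Bousquet, Klein and Moutoussamy [6] build a polyhedral estimator $F_n$ from monotonic Support Vector Machines (SVM). Their Theorem 1 gives, for independent uniform runs,
$$d_H(F_n,\mathbb U^-)=O\big((\log n/n)^{1/d}\big)\quad\text{almost surely},$$
where $d_H$ is the Hausdorff distance. This is the classical bound for random convex hulls [13]; see also [8]. Sequential designs guided by the estimated surface are left in [6] for future work. Under monotonicity alone, static and adaptive designs are compared in [5].

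Sequential designs for convex sets have been studied under the name of membership queries. A convex body is approximated within $\varepsilon$ by a polytope with $O(\varepsilon^{-(d-1)/2})$ facets or vertices [12, 7]. Cornelissen, Apers and Gribling [9] showed that, in fixed dimension, this is also the number of queries needed, up to powers of $\log(1/\varepsilon)$. Theirs is the best general bound known to us. Guarantees relative to the difficulty of the individual instance are known for planar problems with other oracles [10, 15, 18]. Exact polytopes can be recovered by probes or membership queries [11, 14].

This article proves two results, for $d\ge2$, increasing $g$, convex $\mathbb U^-$ and $p>0$.

First, on a suitable sequential design, $F_n$ converges at the minimax rate $n^{-2/(d-1)}$. The exponent is that of [9]. What is new is that no logarithm remains, and that the constant for the relative error does not depend on $d$. The proof is a short refinement argument based on a covering theorem of Arya, da Fonseca and Mount [4].

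Second, and this is the main contribution, a design can compete on every model with an experimenter who knows that model. In any fixed dimension, apart from a short initialization, it certifies accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ times the runs that this experimenter needs for accuracy $c\varepsilon/\log(1/\varepsilon)$. No smoothness or polyhedral structure is assumed. No deterministic design has a smaller order of overhead.

Both results change the design of [6] and keep its classifier. The change is necessary for any gain in the exponent, since no static design beats $n^{-1/d}$ in the worst case.

Section 2 fixes the notation. Section 3 states two results for general convex bodies, and Section 4 describes the sampling scheme behind the second. Section 5 contains the main theorem and the lower bounds. Limitations are discussed in Section 6, and the proofs are in Section 7.

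## 2. Framework

Let $d\ge2$. Write $\mu$ for Lebesgue measure, $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\preceq$ for the coordinatewise order. Put
$$\mathbb U^-=\{x\in[0,1]^d:g(x)\le0\},\qquad p=\mu(\mathbb U^-),\qquad r=\sup_{x\in\mathbb U^-}|x|\le\sqrt d .$$

**Assumption 1.** *The function $g$ is increasing for $\preceq$, the set $\mathbb U^-$ is convex, and $p>0$.*

A *run* at $x$ tells whether $x\in\mathbb U^-$. A *design* $D$ is a finite set of points at which runs are made. It is *sequential* if each point may depend on the earlier answers.

A set $A\subset[0,1]^d$ is *admissible* if it is convex and $0\preceq y\preceq x\in A$ implies $y\in A$. It is *consistent* with $D$ if $A\cap D=\mathbb U^-\cap D$.

**Definition 1.** The *certified error* of $D$ is
$$\Delta(D)=\inf\{\varepsilon>0:\ A\subset(1+\varepsilon)A'\text{ for all admissible }A,A'\text{ consistent with }D\}.$$
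Its value after $n$ runs is denoted $\Delta_n$. The least size of a design with $\Delta(D)\le\varepsilon$ is denoted $N^*(\varepsilon)$.

The certified error depends only on the observations, and further runs cannot increase it. The number $N^*(\varepsilon)$ depends on $g$. No method can certify accuracy $\varepsilon$ for $g$ with fewer runs, even one tailored to $g$.

Let $H$ be the smallest admissible set containing $D\cap\mathbb U^-$. Since $H$ and $\mathbb U^-$ are consistent, every consistent admissible set $A$ satisfies
$$d_H(A,\mathbb U^-)\le r\,\Delta(D),\qquad \mu(H)\le p\le(1+\Delta(D))^d\mu(H).\tag{1}$$

The designs will be built for general convex bodies. For a convex body $K$ with $0$ in its interior, let $\|\cdot\|_K$ be its gauge, $h_K$ its support function and $K^\circ$ its polar. "Symmetric" means symmetric about $0$. A *membership oracle* for $K$ accepts interior points, rejects points outside $K$, and may give either answer on the boundary. Only queries to the oracle are counted. Computations on known sets are exact and free, and all choices are made by a fixed rule.

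**Assumption 2.** *The convex body $K$ has a membership oracle. A polytope $P_0$ with $0$ in its interior and a number $\sigma\ge1$ are known such that $P_0\subset K\subset2P_0$ and $-K\subset\sigma K$.*

## 3. Convergence results

### 3.1. Rate of convergence for an arbitrary convex body

Locating each boundary point from scratch costs a logarithmic factor. This can be avoided, because an approximation with error $\varepsilon$ already determines a batch of queries that halves the error.

**Lemma 1.** *Let $K$ be a convex body with a membership oracle, and let $0<\varepsilon\le1$. Let $P\subset K$ be a known polytope with $0$ in its interior and $-P\subset\sigma P$. One batch of at most $(C\sigma/\varepsilon)^{(d-1)/2}$ queries, with $C$ absolute, gives a polytope $P^+$ such that*
$$P\subset P^+\subset K,\qquad K\cap(1+\varepsilon)P\subset(1+\varepsilon/2)P^+ .$$

**Proposition 1.** *Under Assumption 2, a deterministic procedure produces polytopes $P_j$ with $P_j\subset K\subset(1+2^{-j})P_j$ for all $j\ge0$. It obtains $P_j$ after at most $(C\sigma2^j)^{(d-1)/2}$ queries, with $C$ absolute.*

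**Remark 1.** Suppose $\mathbb B\subset K\subset R\mathbb B$ with $d$ and $R$ fixed. Lemma 4 below provides $P_0$ with $O(1)$ queries, and one can take $\sigma=R$. Proposition 1 therefore removes the logarithmic factors from [9, Theorem 3.2].

### 3.2. A bound adapted to the body

Let $v_K(\delta)$ be the least number of vertices of a polytope $P$ with $P\subset K\subset(1+\delta)P$. By polarity, $v_{K^\circ}(\delta)$ is the least number of facets of such a polytope. Put
$$m_K(\delta)=v_K(\delta)+v_{K^\circ}(\delta).$$
The two minima may be attained by different polytopes.

**Proposition 2.** *Under Assumption 2, let $0<\varepsilon\le1/2$ and $L=\log(1/\varepsilon)$. A deterministic procedure finds a polytope $P$ with $P\subset K\subset(1+\varepsilon)P$ using at most*
$$C\,L\,m_K(c\,\varepsilon/L)$$
*queries. The constants $C,c>0$ depend only on $d$ and $\sigma$, and the procedure is not given $m_K$.*

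## 4. Sequential sampling

### 4.1. Moving inside a body and its polar

The Macbeath region [16] of an interior point $x$ of $K$, translated to the origin, is
$$M(x)=(K-x)\cap(x-K).$$
Such regions are a standard tool for navigating a known convex body; see [3, 1]. Here they are learned along the way.

**Definition 2.** A *chart* at $x$ is a known symmetric polytope $E$ with $E\subset M(x)\subset2E$. A *step* starts from a point $x$ already charted, selects $x'\in x+\frac12E$, and computes a chart at $x'$. The same terms apply to $K^\circ$.

**Lemma 2.** *Under Assumption 2, both in $K$ and in $K^\circ$, the chart at the origin and each subsequent step cost a number of queries to $K$ bounded in terms of $d$.*

### 4.2. Capturing the vertices of an optimal polytope

A short walk is enough to find a vertex of an unknown optimal approximation, up to a fixed contraction. The walk first approaches the maximum of a linear form while keeping $M(x)$ large. It then makes $M(x)$ small.

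**Lemma 3.** *Let $K$ be a convex body with $0$ in its interior and $-K\subset\sigma K$, in which steps can be taken from the origin. Let $h_K(u)\le2$, and let $\delta\le1/4$ be a power of two. A deterministic procedure with at most $C\log(1/\delta)$ steps returns a polytope $S\subset K$ with the following property. For every finite $V\subset K$ such that $K\subset(1+\delta)\operatorname{conv}V$, there is a point*
$$v\in S\cap(1-2\delta)V\quad\text{with}\quad\langle u,v\rangle\ge h_K(u)-C\delta\log(1/\delta).$$
*Here $C$ depends only on $d$ and $\sigma$.*

The procedure of Proposition 2 applies this lemma to both bodies, with $\delta$ of order $\varepsilon/L$.

**Algorithm 1.**

1. Set $P=P_0$ and $P'=\frac12P_0^\circ$.
2. Maximize $\langle u,x\rangle$ over $u\in P^\circ$ and $x\in(P')^\circ$. If the maximum is at most $1+\varepsilon$, return $P$.
3. Apply Lemma 3 to $(K,u)$ and to $(K^\circ,x)$, obtaining $S$ and $S'$.
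4. Replace $P$ by $\operatorname{conv}(P\cup S)$ and $P'$ by $\operatorname{conv}(P'\cup S')$. Go to 2.

Charging each iteration to a vertex or a facet goes back to the probing of exact polytopes [11]. Walking from a counterexample to an extremal element is familiar from the learning of monotone formulas [2]. The first half of our walk imitates path following in interior point methods [17].

## 5. Application: estimating $\Gamma$ using Support Vector Machines

### 5.1. Theoretical study

We recall the classifier of [6]. For each safe design point $X$, take an increasing affine function $\psi_X$ that is positive at $X$ and nonpositive at all failure points of the design. Such a function exists by separating $X$ from $\operatorname{conv}(D\cap\mathbb U^-)-\mathbb R_+^d$. The SVM selects one of maximal margin, but any choice is allowed here. After $n$ runs, set
$$F_n=\{y\in[0,1]^d:\psi_X(y)\le0\text{ for all safe design points }X\}.$$
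This set is admissible and consistent with the design.

**Theorem 1.** *Let $d\ge2$, let Assumption 1 hold, and put $\ell=\log\log(16/p)$. The designs below are deterministic and sequential, and they are not given $p$ or $N^*$.*

**(1)** *There are an absolute constant $C$ and a design such that, for all $n\ge C^d\ell$,*
$$\Delta_n\le C\,n^{-2/(d-1)},\qquad d_H(F_n,\mathbb U^-)\le C\,r\,n^{-2/(d-1)}.$$

**(2)** *For each $0<\varepsilon\le1/2$, with $L=\log(1/\varepsilon)$, there is a design that stops with $\Delta_n\le\varepsilon$, and hence with $d_H(F_n,\mathbb U^-)\le r\varepsilon$, after*
$$n\le C_d\big(\ell+L\,N^*(c_d\,\varepsilon/L)\big)$$
*runs. The constants $C_d,c_d>0$ depend only on $d$.*

**(3)** *The design in (1) can be chosen to have two further properties, with constants depending on $g$. If $N^*(\varepsilon)=O(\varepsilon^{-\alpha})$ for some $\alpha>0$, then $\Delta_n=O\big(n^{-1/\alpha}(\log n)^{1+1/\alpha}\big)$. If the closure of $\mathbb U^-$ is a polytope, then $\Delta_n=O(e^{-cn})$ for some $c>0$.*

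By the second inequality of Equation (1), these designs also bound $p$ with relative error $(1+\Delta_n)^d-1$. In part (1), the rarity of failure enters only through $\ell$.

**Remark 2.** Suppose $g$ depends on only $k\ge2$ of its inputs. Take a design from part (1) in dimension $k$. Complete its failure points by ones and its safe points by zeros. The slices of any consistent admissible set at these two levels are then consistent in dimension $k$, so $N^*(\varepsilon)=O(\varepsilon^{-(k-1)/2})$. Part (3) gives the rate $n^{-2/(k-1)}$ up to logarithms, without knowledge of the active inputs.

### 5.2. Lower bounds

The models used below take only two values, so observing $g$ itself would not help. Part (b) adapts the classical cap packing of [12, 9] to monotonic sets.

**Proposition 3.** *Let $d\ge2$. All models below satisfy Assumption 1.*

**(a)** *For any $n$ points chosen before the runs, possibly at random, and any estimator $\widehat F$, some model with $p\ge2^{-d}$ has $\mathbb E\,d_H(\widehat F,\mathbb U^-)\ge c_d\,n^{-1/d}$.*

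**(b)** *For any sequential design with $n$ runs, possibly randomized, and any estimator $\widehat F$, some model with $r\le1$ and $p\ge4^{-d}\mu(\mathbb B)$ has $\mathbb E\,d_H(\widehat F,\mathbb U^-)\ge2^{-11}n^{-2/(d-1)}$.*

**(c)** *Let $m\ge1$ be an integer and $0<\varepsilon\le(24m^2)^{-2}$. There is a family of models with $p\ge1/2$ and $N^*(\delta)\le2m+1$ for all $\delta>0$, on which every deterministic design needs at least $\frac m2\log_2(1/\varepsilon)$ runs, in the worst case, to reach $\Delta_n\le\varepsilon$.*

Thus Theorem 1(1) is optimal up to an absolute constant, and the leading factor $L$ in Theorem 1(2) cannot be reduced.

## 6. Discussion

Convexity gives a polynomial gain over the rate of [6] once it is used to choose the runs. It also allows the number of runs to follow the complexity of the particular surface.

Three limitations remain. The benchmark in Theorem 1(2) is taken at accuracy $c_d\varepsilon/L$, and we do not know whether $c_d\varepsilon$ would suffice. The constants in that part grow quickly with $d$. Finally, no bound is claimed on the computation between runs, so the results concern models whose evaluation is the dominant cost.

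## 7. Proofs

Besides classical convexity, we use one published result.

**Theorem 2** ([4]). *There is an absolute constant $C$ with the following property. Let $Q\subset\mathbb R^d$ be a convex body with centroid $0$, and let $0<\eta\le1$. Then $Q$ is covered by at most $C^d\eta^{-(d-1)/2}$ sets $s+S$, where each $S$ is a symmetric convex body and $s+2S\subset(1+\eta)Q$.*

**Proof of Lemma 1.** Let $b$ be the centroid of $Q=(1+\varepsilon)P$, and put $\eta=\varepsilon/(1+\sigma)$. Since $-b\in\sigma Q$,
$$b+(1+\eta)(Q-b)\subset(1+\varepsilon)Q\subset(1+3\varepsilon)P.$$
Apply Theorem 2 to $Q-b$ and translate back. Cover each resulting set $s+S$ by at most $41^d$ translates of $S/20$ centred in it. After renaming, $Q$ is covered by at most $(C\sigma/\varepsilon)^{(d-1)/2}$ sets $s+S$ with $S$ symmetric and
$$s+20S\subset(1+3\varepsilon)P.$$
Query the centres $s$. Let $P^+$ be the convex hull of $P$ and the accepted centres.

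Let $x\in K\cap Q$ and $y=x/(1+\varepsilon/5)$. Write $y=s+w$ with $w\in S$ for one of the covering sets. We have $\|y\|_K\le1-\varepsilon/6$ and $s=\frac{20}{21}y+\frac1{21}(s-20w)$. Therefore
$$\|s\|_K\le\tfrac{20}{21}(1-\varepsilon/6)+\tfrac1{21}(1+3\varepsilon)<1,$$
and $s$ is accepted. From $y=\frac{19}{20}s+\frac1{20}(s+20w)$ we obtain
$$\|x\|_{P^+}\le(1+\varepsilon/5)(1+3\varepsilon/20)\le1+\varepsilon/2.\qquad\square$$

**Proof of Proposition 1.** Given $P_j$, we have $-P_j\subset\sigma K\subset2\sigma P_j$. Lemma 1 with $\varepsilon=2^{-j}$ gives $P_{j+1}$. The bounds on the costs form a geometric series of ratio at least $\sqrt2$. $\square$

The proofs of Lemmas 2 and 3 need some preliminaries. Let $\mathcal F$ be the set of affine functions that are positive on the interior of $K$. Write $\|\cdot\|_x$ for the gauge of $M(x)$. A vector $w$ lies in $M(x)$ exactly when $\phi(x\pm w)\ge0$ for all $\phi\in\mathcal F$. Hence
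$$\|w\|_x=\sup_{\phi\in\mathcal F}\frac{|\phi(x+w)-\phi(x)|}{\phi(x)}.$$
It follows that, for interior points,
$$\phi(z)\le a\,\phi(x)\ \text{ for all }\phi\in\mathcal F\quad\Longrightarrow\quad M(z)\subset aM(x),\tag{2}$$
$$\|z-x\|_x\le t<1\quad\Longrightarrow\quad(1-t)M(x)\subset M(z)\subset(1+t)M(x).\tag{3}$$

If $A\subset A'$ are symmetric convex bodies and $w\in A'$, then
$$\mu(A')\ge\|w\|_A\,\mu(A)/d.\tag{4}$$
Indeed, for $w\neq0$ take a linear form $l$ with $|l|\le1$ on $A$ and $l(w)=\|w\|_A$. By Brunn's theorem, $A\cap\ker l$ is the largest section of $A$ parallel to $\ker l$. The double cone over it with apexes $\pm w$ lies in $A'$ and has at least the stated volume.

**Lemma 4.** *Let $A$ be a convex body with a membership oracle. Suppose a convex body $A'\subset A$ with $\mu(A)\le\kappa\mu(A')$ is known. A number of queries bounded in terms of $d$ and $\kappa$ gives a point $o\in A$ and a polytope $S$ with*
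$$o+\tfrac9{10}(A-o)\subset S\subset A.\tag{5}$$

*Proof.* By John's theorem there are affine coordinates, with origin $o$, in which $\mathbb B\subset A'\subset d\,\mathbb B$. For $x\in A$, the body $A$ contains a cone of height $|x|$ over a unit $(d-1)$-ball. Comparing volumes gives $A\subset\rho\mathbb B$ with $\rho=\rho(d,\kappa)$.

Query a fixed finite set meeting every open ball of radius $1/20$ centred in $\rho\mathbb B$. Let $S$ be the convex hull of the accepted points. For $x\in A$, the open ball of radius $1/20$ about $\frac{19}{20}x$ lies in the interior of $A$. Thus
$$h_S(w)\ge\tfrac{19}{20}h_A(w)-\tfrac1{20}|w|\ge\tfrac9{10}h_A(w)\quad\text{for all }w.\qquad\square$$

**Proof of Lemma 2.** *Steps in $K$.* The polytope $P_0\cap(-P_0)$ is a chart at $0$. If $E$ is a chart at $x$ and $x'\in x+\frac12E$, then (3) gives $\frac12E\subset M(x')\subset3E$. Membership of $w$ in $M(x')$ is tested by querying $x'\pm w$. Apply Lemma 4 to $M(x')$ with $\kappa=6^d$. Then $\frac12(S-S)$ lies between $\frac9{10}M(x')$ and $M(x')$, so it is a chart.

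*Steps in $K^\circ$.* For $u$ in the interior of $K^\circ$, put
$$A_u=(K^\circ-u)^\circ=\{w:\|w\|_K\le1+\langle u,w\rangle\}.$$
This is the image of $K$ under $x\mapsto x/(1-\langle u,x\rangle)$. It has a membership oracle costing at most one query to $K$: reject $w$ if $1+\langle u,w\rangle\le0$, and otherwise query $w/(1+\langle u,w\rangle)$.

With each charted point $u$ we store a polytope $S$ satisfying (5) for $A=A_u$. At $u=0$ we have $A_0=K$, and Lemma 4 provides $S$ from $P_0$.

Such a polytope yields a chart. Put $\widehat A=\operatorname{conv}(A_u\cup-A_u)$ and $\widehat S=\operatorname{conv}(S\cup-S)$. By (5), $\widehat A\subset\widehat S+\frac15\widehat A$, and so $\frac45\widehat A\subset\widehat S\subset\widehat A$. The region $M(u)$ of $K^\circ$ equals $\widehat A^\circ$. Hence $\frac45\widehat S^\circ$ is a chart at $u$.

For a step from $u$ to $u'$, we have $|\langle u'-u,w\rangle|\le1/2$ on $A_u$. The projective map
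$$T(w)=\frac{w}{1-\langle u'-u,w\rangle}$$
sends $A_u$ onto $A_{u'}$. Its Jacobian $(1-\langle u'-u,w\rangle)^{-d-1}$ varies by a factor of at most $3^{d+1}$ on $A_u$. Thus $T(S)$ is a known polytope in $A_{u'}$, and
$$\mu(A_{u'})\le3^{d+1}(10/9)^d\,\mu(T(S)).$$
Lemma 4 now gives the polytope to be stored at $u'$. $\square$

For $\Lambda\ge1$, define the following convex subset of the interior of $K$:
$$B(x,\Lambda)=\{z:\ \Lambda^{-1}\phi(x)\le\phi(z)\le\Lambda\phi(x)\text{ for all }\phi\in\mathcal F\}.$$
The *cell* of a point $y$ with chart $E$ is $y+\frac14E$. For $z$ in this cell, (3) gives $\frac34E\subset M(z)\subset\frac52E$. Therefore
$$\big|\log\mu(M(z))-\log\mu(E)\big|\le d.\tag{6}$$

**Lemma 5.** *From a charted point $x$, a number of steps bounded in terms of $d$ and $\Lambda$ produces cells covering $B(x,\Lambda)$.*

*Proof.* Give each point $y$ with chart $E$ at most $17^d$ children in $y+\frac12E$, such that their translates of $E/16$ cover $y+\frac12E$. Chart $k=\lceil16\Lambda^2\rceil$ generations of descendants of $x$.

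Let $z\in B(x,\Lambda)$ and $z_i=x+\frac ik(z-x)$. Since $\phi(z_i)\ge\phi(x)/\Lambda$ for all $\phi$, we have $\|z_{i+1}-z_i\|_{z_i}\le\Lambda^2/k\le1/16$. We claim that generation $i$ contains a point $y_i$ with $\|z_i-y_i\|_{y_i}\le1/8$. For $i=0$ take $x$. Given $y_i$, with chart $E$, Equation (3) shows that
$$\|z_{i+1}-y_i\|_{y_i}\le\tfrac18+\tfrac98\cdot\tfrac1{16}<\tfrac14 .$$
So $z_{i+1}\in y_i+\frac12E$, and some child $y_{i+1}$ satisfies $z_{i+1}-y_{i+1}\in E/16\subset M(y_{i+1})/8$. This proves the claim. For $i=k$ it places $z$ in the cell of $y_k$. $\square$

**Proof of Lemma 3.** Put $h=h_K(u)$, and note that $|\langle u,\cdot\rangle|\le2\sigma$ on $K$. Let $\Lambda\ge d+1$ be a large constant. The constants $C_0,C_1,C_2$ below depend only on $d$ and $\sigma$, and not on $\Lambda$. We may therefore choose $\Lambda$ in terms of them.

*A local search.* For a sign $s=\pm1$ and $\tau\in[\delta,1]$, define the score
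$$G(x)=s\log\frac{\mu(M(x))}{\mu(K)}-\frac{h-\langle u,x\rangle}{\tau}.$$
The unknown numbers $\mu(K)$ and $h$ cancel in differences of scores. For a point of a cell, replacing $M(\cdot)$ by the chart of that cell gives an estimated score. By (6), its error is at most $d$.

A round starts at a charted point $x\in(1-\delta)K$. Cover $B(x,6\Lambda)$ by cells using Lemma 5, and let $R\subset K$ be their union. Maximize the estimated score over all cells and all their points lying in $(1-\delta)R$. If the maximum exceeds the estimated score of $x$ by more than $2d+1$, step to the maximizer and start a new round. Otherwise stop.

Each round takes a bounded number of steps. Each move stays in $(1-\delta)K$ and raises $G$ by at least $1$. At the stop,
$$G(z)\le G(x)+4d+1\quad\text{for all }z\in R\cap(1-\delta)R.$$

Put $y=(1-2\delta)x$. Since $\phi(x)\ge\delta\phi(0)$, we have $\phi(x)/2\le\phi(y)\le3\phi(x)$ for all $\phi\in\mathcal F$. Also $|\langle u,x-y\rangle|\le4\sigma\delta$. By (2), $|G(x)-G(y)|\le d\log3+4\sigma$.

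Let $z\in B(y,\Lambda)\cap(1-2\delta)K$ and $z'=z/(1-\delta)$. Then $\phi(z)\ge(1-\delta)\phi(z')$. Moreover $\phi(z')\ge\phi(z)/2$, because $z'$ lies in the first half of the segment from $z$ to $z/(1-2\delta)\in K$. Thus $z$ and $z'$ both lie in $B(x,6\Lambda)\subset R$. Consequently, whenever the search stops,
$$G(z)\le G(y)+C_0\quad\text{for all }z\in B(y,\Lambda)\cap(1-2\delta)K.\tag{7}$$

*First phase: approaching the maximum.* Take $s=+1$. Starting from $0$, run the search successively for $\tau=1,\frac12,\dots,\delta$. We claim that at each stop
$$h-\langle u,x\rangle\le C_1\tau.\tag{8}$$

Let $x^*$ maximize $\langle u,\cdot\rangle$ on $(1-2\delta)K$, and put
$$\lambda=\min\Big\{\frac12,\frac{\Lambda-1}{\|x^*-y\|_y}\Big\},\qquad z=y+\lambda(x^*-y),$$
with $\lambda=1/2$ if $x^*=y$. Then $\phi(y)/2\le\phi(z)\le\Lambda\phi(y)$, so (7) applies to $z$. We have $\langle u,z-y\rangle\ge0$ and $M(z)\supset\frac12M(y)$. Also $z-y\in M(z)$, since $y$ and $2z-y$ lie in $K$.

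If $\lambda<1/2$, then $\|z-y\|_y=\Lambda-1$, and (4) gives
$$\mu(M(z))\ge2^{1-d}(\Lambda-1)\,\mu(M(y))/d.$$
This contradicts (7) for large $\Lambda$. Hence $\lambda=1/2$, and (7) gives $\langle u,x^*-y\rangle\le2(C_0+d)\tau$. Since $\langle u,x^*\rangle\ge h-4\delta$ and $\delta\le\tau$, the claim (8) follows.

In this phase $G\le0$. Initially $G\ge-d\log\sigma-2$, because $M(0)\supset K/\sigma$. By (8), each halving of $\tau$ lowers the current score by at most $C_1$. The phase therefore has $O(\log(1/\delta))$ rounds in total.

*Second phase: approaching a vertex.* Continue from the last point with $s=-1$ and $\tau=\delta$. By (8), the initial score is at least $-C_1$. For $x\in(1-\delta)K$, Equation (2) gives $M(x)\supset\delta M(0)\supset(\delta/\sigma)K$. Hence
$$G(x)\le d\log(\sigma/\delta)-\frac{h-\langle u,x\rangle}{\delta}.$$
The search thus stops after $O(\log(1/\delta))$ rounds, at a point with
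$$h-\langle u,x\rangle\le\delta\big(C_1+d\log(\sigma/\delta)\big).\tag{9}$$
Return $S=\operatorname{conv}R$, where $R$ comes from the last round.

*The output contains a vertex.* Let $V$ be as in the statement, and put $V'=(1-2\delta)V$. Since $(1-\delta)K\subset\operatorname{conv}V$, we have $y\in\operatorname{conv}V'$. By Carathéodory's theorem, $y$ is a convex combination of points of $V'$ in which some $v$ has weight at least $1/(d+1)$. In particular,
$$\phi(v)\le(d+1)\phi(y)\quad\text{for all }\phi\in\mathcal F.\tag{10}$$

First move away from $v$. The point $z_1=y+(y-v)/(2d+2)$ lies in $\operatorname{conv}V'$. By (10) it also lies in $B(y,2)$. Equations (2) and (7) give
$$\langle u,y-v\rangle\le C_2\delta,\qquad C_2=(2d+2)(C_0+d).\tag{11}$$

Next move towards $v$. The point $z_2=(1-1/\Lambda)v+y/\Lambda$ lies in $\operatorname{conv}V'$ and satisfies $\phi(y)/\Lambda\le\phi(z_2)\le(d+1)\phi(y)$. Equations (7) and (11) give
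$$\mu(M(y))\le e^{C_0+C_2}\,\mu(M(z_2)).\tag{12}$$

Suppose that $\phi(v)<\phi(y)/\Lambda$ for some $\phi\in\mathcal F$. Then $\phi(z_2)\le2\phi(y)/\Lambda$. The vector $w=(y-v)/d$ lies in $M(y)$ by (10), while
$$\|w\|_{z_2}\ge\frac{\phi(y)-\phi(v)}{d\,\phi(z_2)}\ge\frac{\Lambda}{4d}.$$
Applying (4) to $M(z_2)/(d+1)\subset M(y)$ yields
$$\mu(M(y))\ge\frac{\Lambda}{4d(d+1)^d}\,\mu(M(z_2)).$$
This contradicts (12) for large $\Lambda$.

Together with (10), this shows that $v\in B(y,\Lambda)\subset B(x,3\Lambda)\subset S$. The lower bound on $\langle u,v\rangle$ follows from (9), (11) and $|\langle u,x-y\rangle|\le4\sigma\delta$. $\square$

**Proof of Proposition 2.** Let $\delta$ be the largest power of two not exceeding $c_0\varepsilon/L$. For small $c_0=c_0(d,\sigma)$, we have $\delta\le1/4$, and the loss $C\delta\log(1/\delta)$ in Lemma 3 is at most $\varepsilon/3$.

Throughout Algorithm 1, $P\subset K\subset2P$ and $P'\subset K^\circ\subset2P'$. Hence $h_K(u)\le2$ and $h_{K^\circ}(x)\le2$. Since also $-K^\circ\subset\sigma K^\circ$, Lemma 3 applies to both bodies. By Lemma 2, each iteration costs $O(L)$ queries. At termination,
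$$P\subset K\subset(P')^\circ\subset(1+\varepsilon)P.$$

Fix vertex sets $V$ and $W$ attaining $v_K(\delta)$ and $v_{K^\circ}(\delta)$. If the algorithm does not stop at line 2, then
$$h_K(u)\,h_{K^\circ}(x)\ge\langle u,x\rangle>1+\varepsilon,$$
so one of the two factors exceeds $1+\varepsilon/3$.

If the first does, then $S$ contains a point $v\in(1-2\delta)V$ with $\langle u,v\rangle>1$. As $u\in P^\circ$, this point was not in $P$, and it belongs to $P$ from then on. If the second does, a new point of $(1-2\delta)W$ enters $P'$ in the same way. There are therefore at most $m_K(\delta)$ iterations. Finally, $m_K$ is nonincreasing and $\delta\ge c_0\varepsilon/(2L)$. $\square$

**Proof of Theorem 1.** For an admissible set $A$, the set
$$A^s=\{x\in\mathbb R^d:(|x_1|,\dots,|x_d|)\in A\}$$
is convex and symmetric. Let $K$ be the closure of $(\mathbb U^-)^s$. One run of $g$ answers one membership query for $K$. A query outside $[-1,1]^d$ is rejected, and we count it as a run at the origin.

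*Initialization.* Let $b_1,\dots,b_d$ be the canonical basis. Let $k_i\ge0$ be the least integer with $2^{-k_i}b_i\in\mathbb U^-$. Monotonicity gives $x_i\le2^{1-k_i}$ on $\mathbb U^-$, so $k_i\le\log_2(2/p)$. Doubling and bisection on the exponent find all the $k_i$ with $O(d\ell)$ runs. The polytope $P=\operatorname{conv}\{\pm2^{-k_i}b_i\}$ satisfies $P\subset K\subset2dP$.

Suppose $P$ is symmetric and $P\subset K\subset\rho P$ with $\rho\ge2$. Lemma 1 with $\varepsilon=\sigma=1$ gives
$$(2/\rho)K\subset K\cap2P\subset\tfrac32P^+.$$
Replacing $P$ by $\operatorname{conv}(P^+\cup-P^+)$ thus multiplies $\rho$ by $3/4$. After $O(\log d)$ repetitions, Assumption 2 holds with $\sigma=1$. The total cost is at most $C^d\ell$.

*Certification.* Suppose one of our procedures has returned $P$ with $P\subset K\subset(1+\varepsilon)P$. Let $A$ be admissible and consistent with the runs made. It contains the points $2^{-k_i}b_i$, so it has positive volume. Applied to $A$, the same deterministic procedure would receive the same answers and return the same polytope. Thus
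$$P\subset\overline{A^s}\subset(1+\varepsilon)P.$$
Since $\overline{A^s}\subset(1+\eta)A^s$ for every $\eta>0$, it follows that $\Delta_n\le\varepsilon$.

*Proof of (1).* By Proposition 1, $\Delta_n\le2^{-j}$ as soon as $n\ge C^d\ell+(C2^j)^{(d-1)/2}$. Take the largest $j$ for which the second term is at most $n/2$, and enlarge $C$. The Hausdorff bound follows from Equation (1).

*Proof of (2).* By Proposition 2, it suffices to show that
$$m_K(\delta)\le2^dN^*(\delta)+2d.\tag{13}$$
Let $D$ satisfy $\Delta(D)\le\delta$, with $n^-$ failure points and $n^+$ safe points. The polytope $H^s$ is the convex hull of the sign changes of the failure points. It has at most $2^dn^-$ vertices.

A safe point $y\in D$ is not interior to $K$, so some $w_y\in K^\circ$ has $\langle w_y,y\rangle\ge1$. Since $K^\circ$ is invariant under sign changes, we may take $w_y\succeq0$. Put
$$A=\mathbb U^-\cup\{x\in[0,1]^d:\langle w_y,x\rangle<1\text{ for all safe }y\in D\}.$$
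This set is convex, because $\mathbb U^-$ is convex and satisfies the corresponding weak inequalities. It is admissible and consistent with $D$. The polytope $Q=\overline{A^s}$ has at most $2^dn^++2d$ facets, and
$$H^s\subset K\subset Q\subset(1+\delta)H^s.$$
Hence $v_K(\delta)\le2^dn^-$. Taking polars gives $Q^\circ\subset K^\circ\subset(1+\delta)Q^\circ$, so $v_{K^\circ}(\delta)\le2^dn^++2d$. This proves (13).

*Proof of (3).* After the initialization, share the runs in turn among three processes. The first is that of Proposition 1. The second executes Algorithm 1 for $\varepsilon=2^{-j}$, and the third for $\varepsilon=2^{-2^j}$, with $j=1,2,\dots$. Part (1) remains valid with another absolute constant.

If $N^*(\varepsilon)=O(\varepsilon^{-\alpha})$, the second process certifies $2^{-j}$ within $O(j^{1+\alpha}2^{\alpha j})$ runs. If the closure of $\mathbb U^-$ is a polytope, then so is $K$, and $m_K$ is bounded. The third process then certifies $2^{-2^j}$ within $O(2^j)$ runs. Solving for $j$ gives both rates. $\square$

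**Proof of Proposition 3.** Every admissible set is the failure set of the indicator of its complement. Parts (a) and (b) use the following consequence of the triangle inequality. Suppose two sets are at distance at least $t$ and, with the same internal randomness, give identical observations with probability at least $1/2$. Then the expected error is at least $t/4$ for one of them.

**(a)** Let $k=\lceil(2n)^{1/d}\rceil$ and $t=1/(2k)$. Partition $(1/2,1]^d$ into $k^d$ cubes $\prod_i(a_i-t,a_i]$. One of them contains no design point with probability at least $1/2$. Compare the box $\prod_i[0,a_i]$ with its intersection with $\{\sum_i(a_i-x_i)\ge t\}$. Both sets are admissible and contain $[0,1/2]^d$. They differ only inside that cube, and their distance is at least $t/\sqrt d$.

**(b)** Let $A_0=\mathbb B\cap\mathbb R_+^d$, $\rho=\frac14(2n)^{-1/(d-1)}$ and $t=\rho^2/8$. Take a maximal $\rho$-separated set of unit vectors $u_1,\dots,u_m\succeq0$. Then $A_0$ is covered by $m$ cylinders of radius $\rho$ and height $1$. Let $\omega_k$ be the volume of the unit $k$-ball. Since $\omega_d\ge2\omega_{d-1}/d$,
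$$m\ge\frac{2^{-d}\omega_d}{\omega_{d-1}\rho^{d-1}}\ge(4\rho)^{1-d}=2n.$$
The cap $\{x\in A_0:\langle u_i,x\rangle>1-t\}$ lies in the open ball of radius $\rho/2$ about $u_i$. These caps are therefore disjoint. When the failure set is $A_0$, one of them receives no run with probability at least $1/2$. Removing it leaves an admissible set containing $A_0/2$, at distance at least $t\ge2^{-9}n^{-2/(d-1)}$ from $A_0$.

**(c)** For $a_0,\dots,a_m\in[0,1/(8m^2)]\cap3\varepsilon\mathbb Z$, let $f_a$ be the piecewise linear function on $[0,1]$ interpolating
$$f_a(k/m)=\tfrac34-\tfrac14(k/m)^2+a_k,\qquad k=0,\dots,m.$$
It is concave, decreasing and $1$-Lipschitz, with values in $[1/2,7/8]$. The sets $A_a=\{x\in[0,1]^d:x_2\le f_a(x_1)\}$ are admissible, and there are at least $\varepsilon^{-(m+1)/2}$ of them.

If $A_a\subset(1+\varepsilon)A_{a'}$, then $f_a\le f_{a'}+2\varepsilon$. Distinct members of the family therefore cannot both be consistent with a design of certified error at most $\varepsilon$. A deterministic design with $n$ runs has at most $2^n$ sequences of answers, which gives the lower bound on $n$.

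To bound $N^*(\delta)$, we may assume $\delta\le1/2$. Use the $m+1$ failure points $(k/m,f_a(k/m),1,\dots,1)$. Add the $m$ safe points $(t_k,f_a(t_k)+\delta/4,0,\dots,0)$, where the $t_k$ are the midpoints of the $m$ intervals.

A consistent admissible set $A$ contains $A_a$. Suppose it contains a point $x$ with $x_2=f_a(x_1)+s$ and $s>0$. In the plane of the first two coordinates, consider the edge of the graph below $(x_1,x_2)$. Join $(x_1,x_2)$ to the endpoint of that edge on the other side of its midpoint. This segment lies in $A$ and passes at height at least $s/2$ above the midpoint, so $s<\delta/2$. Since $f_a\ge1/2$, we get $A_a\subset A\subset(1+\delta)A_a$. Hence $N^*(\delta)\le2m+1$. $\square$
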